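# The Worst-Case and the Expected Number of Steps of a Descent Algorithm for the Minimum Circumscribed Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the finite termination property of steepest descent for the minimum circumscribed ball of $m$ points in $\mathbb R^n$ is sharpened to matching upper and lower bounds. The algorithm is that of Gläser, Grossmann and Lunze, started at the centroid and run in exact arithmetic, with a cap on the step size without which it can cycle. For $n\ge2$, $m\ge n+1$ and $L=\lceil n/2\rceil$ the largest possible number of steps lies between $\frac16(m/(3L))^L$ and $4(11m/L)^L$. Thus it is $\Theta(m^{\lceil n/2\rceil})$ in fixed dimension, and it is exponential in $n$ for $O(n)$ points. The lower bound holds on open sets of data and also without the cap. In contrast, the expected number of steps is $\Theta(\log m)$ for independent points from a fixed bounded density on a ball which is bounded away from zero near the boundary sphere.

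**Keywords:** minimum circumscribed ball, coordinate measuring, mini–max problem, steepest descent, worst-case complexity, average-case complexity.

## 1. Introduction

The inspection of a bolt or of a spherical part by a coordinate measuring machine leads to the task of enclosing the scanned points $p^1,\dots,p^m\in\mathbb R^n$ in a ball of least radius. Here $m$ is large and the answer is needed during production. A method for this task should therefore come with an estimate of its number of steps.

Gläser, Grossmann and Lunze [9] treat the task as a mini–max problem. They start at the centroid and follow the steepest descent direction until a further point becomes active. Their main result, Lemma 5 in [9], asserts termination after finitely many steps. The argument excludes the repetition of index sets and so gives only the bound $2^m$. Their experiments, however, show at most 11 steps for up to $10^5$ points. We shall see that the step size rule as printed needs a small correction. With it, the method is essentially that of Botkin and Turova-Botkina [3], who proved finite termination in 1994.

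There exist several other finite methods. Hopp and Reeve [10] and Fischer, Gärtner and Kutz [7] shrink an enclosing ball by pivoting, and Dearing and Zeck [4] enlarge a ball until it covers the data. For fixed $n$, different techniques solve the problem in linear time [14] or expected linear time [17]. Exponential examples are known for related procedures: the gravitational method of linear programming [15], regularization paths [8], and Wolfe's nearest point method [5, 6]. In the descent method a nearest point problem is only the subproblem of a single step, so the results in [5, 6] do not estimate the number of steps. We know of no earlier result that determines its order in the worst case for $n\ge3$, or on average.

In the present paper both orders are determined. Let $n\ge2$, $m\ge n+1$ and $L:=\lceil n/2\rceil$, and let $N_{\max}(n,m)$ be the largest number of steps of the corrected algorithm over all sets of $m$ points in $\mathbb R^n$. Theorem 1 states that

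$$\frac16\Big(\frac{m}{3L}\Big)^{L}\le N_{\max}(n,m)\le 4\Big(\frac{11m}{L}\Big)^{L}. \tag{1}$$

In particular, the worst case in the spatial problem is quadratic in $m$. The upper bound comes from the usual count of the faces of the farthest-point Voronoi diagram (compare [16]). The main work is to show that a single descent path can meet this order of faces. Our data consist of groups of points, each of which drives the iterate back and forth through the next group. Multiplying path lengths by repeated sweeps goes back to Klee and Minty [12] and to the deformed products of Amenta and Ziegler [1]. Placing the groups over the vertices of a simplex is borrowed from the Cayley trick (see [11]).

Theorem 2 concerns independent random points with a fixed bounded density on a ball that is bounded away from zero near the boundary. It shows that the expected number of steps is $\Theta(\log m)$, which is consistent with the small counts reported in [9].

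## 2. Problem definition

Let $p^i\in\mathbb R^n$, $i\in I:=\{1,\dots,m\}$, be distinct points, $n\ge2$, and let $B_r(x)$ denote the closed Euclidean ball with center $x$ and radius $r$. The center of the minimum circumscribed ball solves

$$F(x):=\max_{i\in I}f_i(x)\to\min!\qquad\text{with}\quad f_i(x):=\tfrac12|p^i-x|^2. \tag{2}$$

We call $p^i$ *active* at $x$ if $i$ belongs to $I_0(x):=\{i: f_i(x)=F(x)\}$. Let $c(x)$ be the point of $\operatorname{conv}\{p^i\}_{i\in I_0(x)}$ nearest to $x$, and put

$$h_i(x):=\langle p^i-c(x),\,x-c(x)\rangle,\qquad S(x):=\{i\in I_0(x):h_i(x)=0\},$$

$$\rho(x):=\big(2F(x)-|x-c(x)|^2\big)^{1/2}.$$

The projection property gives $h_i(x)\le0$ for $i\in I_0(x)$.

**Lemma 1.** *We have $c(x)\in\operatorname{conv}\{p^i\}_{i\in S(x)}$. The ball $B_{\rho(x)}(c(x))$ contains all active points, has the points $p^i$, $i\in S(x)$, on its boundary, and is the unique smallest ball containing the latter points. If $c(x)=x$, then $x$ solves (2).*

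*Proof.* We omit the argument $x$. Write $c=\sum\lambda_ip^i$ as a convex combination of active points. Then $\sum\lambda_ih_i=0$, so $\lambda_i=0$ outside $S$. For active points we have $|p^i-c|^2=\rho^2+2h_i$. Hence

$$\sum\lambda_i|p^i-y|^2=\rho^2+|y-c|^2\qquad\text{for all }y\in\mathbb R^n.$$

These two identities give the assertions on the ball. If $c=x$, the second one gives $2F(y)\ge\rho^2=2F(x)$. □

Let $c=c(x)\neq x$. For $|d|\le1$ we have $\max_{i\in I_0(x)}\langle\nabla f_i(x),d\rangle\ge\langle x-c,d\rangle\ge-|x-c|$, with equality throughout exactly for $d=(c-x)/|c-x|$. So this is the steepest descent direction used in [9], and its slope is $\delta=-|c-x|$.

Next, we count the possible active sets.

**Lemma 2.** *Let $I'\subset I$ have $k$ elements. If $k\ge n+1$, then at most $2^{n+2}\binom kL$ different sets $I_0(x)$ are contained in $I'$. For every $k$ there are at most $2^{n+2}k^L$ such sets.*

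*Proof.* For $k\le n$ the claim is trivial, so let $k\ge n+1$. The points $(p^i,|p^i|^2)$, $i\in I'$, are the vertices of a polytope $Q$ of some dimension $d$ with $2\le d\le n+1$. A set $I_0(x)\subset I'$ indexes the vertices that maximize the linear function $(p,z)\mapsto z/2-\langle p,x\rangle$. It therefore corresponds to a nonempty face of $Q$, possibly $Q$ itself.

By the upper bound theorem [13], a $d$-polytope with $k$ vertices has, in each dimension, at most as many faces as the cyclic $d$-polytope with $k$ vertices. The latter is simplicial and has at most $2\binom{k}{\lfloor d/2\rfloor}$ facets. Thus $Q$ has at most $2^{d+1}\binom k{\lfloor d/2\rfloor}$ nonempty faces. It remains to note that $\lfloor d/2\rfloor\le L\le k/2$. □

## 3. Algorithm

**Algorithm 1** Minimum circumscribed ball, capped step size

1. SET $x^0:=\frac1m\sum_{i}p^i$ and $k:=0$.
2. SET $c^k:=c(x^k)$. If $c^k=x^k$, RETURN $x^k$.
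3. SET $J^k:=\{i\in I:h_i(x^k)>0\}$ and
$$\tau_k:=\min\Big\{1,\ \min_{i\in J^k}\frac{F(x^k)-f_i(x^k)}{h_i(x^k)}\Big\},\qquad \min\emptyset:=\infty.$$
4. SET $x^{k+1}:=x^k+\tau_k(c^k-x^k)$ and $k:=k+1$. GO TO line 2.

All operations are exact. The number $N$ of steps is the final value of $k$. The set $J^k$ is the same as in [9]. The only difference is that [9] omits the cap $\tau_k\le1$ when $J^k\ne\emptyset$.

**Remark 1.** The cap is necessary. Take the points $(\pm1,0)$, $(0,\frac12)$, $(0,-\frac14)$, whose optimal center is the origin. The rule printed in [9] starts at $(0,\frac1{16})$ and always has $c^k=0$. The set $J^k$ consists alternately of the third and of the fourth point. The iterates are

$$(0,-\tfrac34),\quad(0,\tfrac{15}8),\quad(0,-\tfrac34),\quad\dots$$

and never terminate. Thus Lemma 5 of [9] has to be read with the cap.

**Lemma 3.** *Algorithm 1 terminates with the solution of (2). The sets $S^k:=S(x^k)$, $0\le k<N$, are pairwise different. On the open segment between $x^k$ and $x^{k+1}$ the active set equals $S^k$, and at both end points it contains $S^k$.*

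*Proof.* Let $x_\tau:=x^k+\tau(c^k-x^k)$. For $j\in S^k$ and $i\in I$ we have

$$f_j(x_\tau)-f_i(x_\tau)=F(x^k)-f_i(x^k)-\tau h_i(x^k). \tag{3}$$

Since $J^k\cap I_0(x^k)=\emptyset$, we have $\tau_k>0$. For $0<\tau<\tau_k$ the right-hand side of (3) vanishes if $i\in S^k$ and is positive otherwise. This and continuity give the statement on the active sets.

If $\tau_k=1$, then $x^{k+1}=c^k$ lies in the convex hull of its active points, and the algorithm stops. If $\tau_k<1$, an index $i\in J^k$ attaining the minimum is active at $x^{k+1}$, and (3) with $\tau=1$ shows $|p^i-c^k|>\rho(x^k)$. The ball $B_{\rho(x^{k+1})}(c^{k+1})$ contains $p^i$ and all $p^j$, $j\in S^k$. By the uniqueness in Lemma 1 we obtain $\rho(x^{k+1})>\rho(x^k)$. Since $S^k$ determines $\rho(x^k)$, no set $S^k$ is repeated. The returned point is optimal by Lemma 1. □

It is convenient to parametrize the polygon of the iterates. Put $s_0:=0$ and $1+s_{k+1}:=(1+s_k)/(1-\tau_k)$, with $s_{k+1}=\infty$ if $\tau_k=1$. Let $c_s:=c^k$ for $s_k\le s<s_{k+1}$, and $c_s:=x^N$ for $s\ge s_N$. Define

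$$x(s):=\frac1{1+s}\Big(x^0+\int_0^sc_{s'}\,ds'\Big),\qquad\text{so that}\qquad(1+s)\,x'(s)=c_s-x(s). \tag{4}$$

Induction gives $x(s)=x^k+\frac{s-s_k}{1+s}(c^k-x^k)$ between $s_k$ and $s_{k+1}$. In particular $x(s_k)=x^k$ whenever $s_k<\infty$. By Lemmas 1 and 3,

$$c_s\in\operatorname{conv}\{p^i\}_{i\in I_0(x(s))}, \tag{5}$$

and the coefficients can be chosen constant within each step. At a break point, (5) holds for both one-sided values of $c_s$. The set $I_0(x(s))$ can change only at the break points $s_k$.

## 4. Worst-case examples

Let $K:=\lfloor n/2\rfloor+1$, so that $K\ge2$, $K\in\{L,L+1\}$ and $n=L+K-1$. Let $e_1,\dots,e_L$ be orthonormal, let $V$ be their orthogonal complement, and put $e_{L+1}:=e_{L+2}:=0$. Let $v_1,\dots,v_K\in V$ be unit vectors forming a regular simplex:

$$\sum_\ell v_\ell=0,\qquad\langle v_\ell,v_{\ell'}\rangle=-\frac1{K-1}\quad(\ell\ne\ell').$$

Fix integers $q\ge1$ and $m\ge(2q+1)K+1$, and put

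$$\omega_\ell:=(2q)^{\ell-1},\qquad A:=K(2q)^L\ge4,\qquad\varepsilon:=A^{-C_1L},\qquad\theta:=\varepsilon^{2L+3},$$

where $C_1$ is a sufficiently large absolute constant. We write $O^*(z)$ for a quantity of norm at most $A^Cz$, where $C$ is an absolute constant that does not depend on $C_1$.

For $\ell=1,\dots,K$, *group* $\ell$ consists of the points

$$\hat p^{\ell,j}:=w^{\ell,j}+\sigma_{\ell,j}v_\ell,\qquad j=-q,\dots,q,$$

where

$$w^{\ell,j}:=q\varepsilon e_1+\varepsilon^{\ell+1}\big(-je_\ell+(-1)^jKq\,\omega_{\ell+1}e_{\ell+1}\big) \tag{6}$$

and $\sigma_{\ell,j}>0$ is determined by

$$|\hat p^{\ell,j}|^2=1-\varepsilon^{2\ell+2}j^2. \tag{7}$$

We have $|w^{\ell,j}|^2-|w^{\ell,0}|^2=O^*(\varepsilon^{2\ell+1})$, because the term $q\varepsilon e_1$ gives a cross term only for $\ell=1$. Therefore

$$w^{\ell,j}=O^*(\varepsilon),\qquad\sigma_{\ell,j}=1+O^*(\varepsilon^2),\qquad\sigma_{\ell,j}-\sigma_{\ell,0}=O^*(\varepsilon^{2\ell+1}). \tag{8}$$

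We add the point $-\sum_{\ell,j}\hat p^{\ell,j}$, which is $O^*(\varepsilon)$, and fill up to $m$ points with copies of the origin. This reference configuration has centroid $0$.

The data are **any** $m$ distinct points obtained by moving each reference point by less than $\theta$. The algorithm commutes with translations. So we may assume that $x^0=0$ and that each data point is within $2\theta$ of its reference point. The data point belonging to $\hat p^{\ell,j}$ is denoted by $p^{\ell,j}$.

The mechanism is as follows. The $e_\ell$-coordinate of the iterate selects a point $j$ of group $\ell$. The parity of $j$ decides whether the $e_{\ell+1}$-coordinate increases or decreases. One sweep through group $\ell$ thus causes $2q$ sweeps through group $\ell+1$.

For $0\le t\le1$ put $U(t):=\int_0^tc_{\varepsilon t'}\,dt'$. Then $|U|\le2$, and (4) gives $x(\varepsilon t)=\varepsilon U(t)/(1+\varepsilon t)$. As this point is close to the origin, only points of the groups can be active at it. They are the maximizers of

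$$g_{\ell,j}(t):=(1+\varepsilon t)\,\frac{|p^{\ell,j}|^2-1}{2\varepsilon}-\langle p^{\ell,j},U(t)\rangle. \tag{9}$$

By (5) we have $U'=\sum\lambda_{\ell,j}p^{\ell,j}$ with piecewise constant convex coefficients $\lambda_{\ell,j}(t)$ supported on these maximizers. Put $\Lambda_\ell:=\sum_j\lambda_{\ell,j}$, and write

$$U=Y+Z,\qquad Y=\sum_{\ell=1}^L\varepsilon^\ell y_\ell\,e_\ell,\qquad Z\in V.$$

From (6) we obtain

$$y_1'=q+O^*(\varepsilon),\qquad y_{\ell+1}'=Kq\,\omega_{\ell+1}\sum_j(-1)^j\lambda_{\ell,j}+O^*(\varepsilon)\quad(1\le\ell<L). \tag{10}$$

Since $U(0)=0$, it follows that $y_\ell=O^*(1)$ and $Y=O^*(\varepsilon)$. Replacing $p^{\ell,j}$ by $\hat p^{\ell,j}$ changes (9) only by $O^*(\varepsilon^{2L+2})$.

First we show that the groups carry equal weights on average.

**Lemma 4.** *We have $Z=O^*(\varepsilon)$ on $[0,1]$. For every $\ell$ and every interval $W\subset[0,1]$,*

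$$\int_W(K\Lambda_\ell-1)\,dt=O^*(\varepsilon). \tag{11}$$

*Proof.* By (7)–(9),

$$g_{\ell,j}=-\langle v_\ell,Z\rangle+O^*(\varepsilon^2),\qquad Z'=\sum_\ell\Lambda_\ell v_\ell+O^*(\varepsilon^2).$$

Since the $v_\ell$ sum to zero, $\min_\ell\langle v_\ell,Z\rangle\le0$. Hence $\Lambda_\ell(t)>0$ implies $\langle v_\ell,Z(t)\rangle\le O^*(\varepsilon^2)$. This yields $(|Z|^2)'\le O^*(\varepsilon^2)$, and so $Z=O^*(\varepsilon)$. Finally,

$$(K-1)\langle v_\ell,Z'\rangle=K\Lambda_\ell-1+O^*(\varepsilon^2),$$

and integration over $W$ gives (11). □

Let $T$ be the $4$-periodic triangle wave with $T(z)=z$ on $[-1,1]$ and $T(z)=2-z$ on $[1,3]$. For $0<\gamma\le\frac14$ and $\nu=0,\dots,q\omega_\ell$ define the intervals

$$W_{\ell,\nu}(\gamma):=\{t\in[0,1]:|q\omega_\ell t-\nu|\le\tfrac12-\gamma\}.$$

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\ell\le L$ and $\eta\ge\varepsilon$, let $\gamma:=A^{C_0}\eta\le\frac14$, and suppose that $|y_\ell(t)-qT(\omega_\ell t)|\le\eta$ on $[0,1]$. Then:*

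*(a) if $t\in W_{\ell,\nu}(\gamma)$ and $p^{\ell,j}$ is active at $x(\varepsilon t)$, then $j\equiv\nu\pmod2$;*

*(b) if $\ell<L$, then $|y_{\ell+1}(t)-qT(\omega_{\ell+1}t)|\le A^{C_0}\gamma$ on $[0,1]$.*

*Proof.* (a) We compare points of the same group in (9). By (7), the first term contributes $-\frac12\varepsilon^{2\ell+1}j^2+O^*(\varepsilon^{2\ell+2})$ to $g_{\ell,j}-g_{\ell,0}$. The $e_\ell$-coordinate contributes $\varepsilon^{2\ell+1}jy_\ell$. The $e_{\ell+1}$-coordinate contributes $O^*(\varepsilon^{2\ell+2})$. So does the $V$-component, by (8) and Lemma 4. With $\varphi:=qT(\omega_\ell t)$ we obtain

$$\varepsilon^{-2\ell-1}(g_{\ell,j}-g_{\ell,0})=jy_\ell-\tfrac12j^2+O^*(\varepsilon)=\tfrac12\varphi^2-\tfrac12(j-\varphi)^2+O^*(\eta). \tag{12}$$

Now $|\varphi|\le q$, and $\varphi$ differs from $q\omega_\ell t$ or from $-q\omega_\ell t$ by a multiple of $2q$. For $t\in W_{\ell,\nu}(\gamma)$ there is therefore an integer $j^*\equiv\nu\pmod 2$ with $|j^*|\le q$ and $|\varphi-j^*|\le\frac12-\gamma$. Every other integer $j$ satisfies

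$$\tfrac12(j-\varphi)^2-\tfrac12(j^*-\varphi)^2\ge\gamma.$$

If $C_0$ is large enough, this exceeds twice the error in (12). Then $j^*$ is the only index of group $\ell$ that can be active.

(b) On $W_{\ell,\nu}(\gamma)$ we have $\omega_{\ell+1}t\in(2\nu-1,2\nu+1)$, and hence $T'(\omega_{\ell+1}t)=(-1)^\nu$. By (a) and (10),

$$\frac d{dt}\big(y_{\ell+1}(t)-qT(\omega_{\ell+1}t)\big)=(-1)^\nu q\,\omega_{\ell+1}(K\Lambda_\ell-1)+O^*(\varepsilon)$$

on this interval. There are at most $A$ such intervals. By (11), the integral over any subinterval of one of them is $O^*(\varepsilon)$. Their complement in $[0,1]$ has measure $2\gamma$, and there the derivative is $O^*(1)$. Since the difference vanishes at $t=0$, it is $O^*(\gamma)$ throughout. The constant in this last estimate does not depend on $C_0$, so (b) holds for $C_0$ large enough. □

**Theorem 1.** *Let $n\ge2$, $L=\lceil n/2\rceil$ and $K=\lfloor n/2\rfloor+1$.*

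*(a) For all integers $q\ge1$ and $m\ge(2q+1)K+1$ there is a nonempty open set of data in $(\mathbb R^n)^m$ on which Algorithm 1 makes at least $\frac12(2q)^L$ steps. The same holds for the uncapped algorithm of [9]. This set contains rational data with $O(n^3\log m)$ bits per coordinate.*

*(b) For all $m\ge n+1$,*

$$\frac16\Big(\frac{m}{3L}\Big)^{L}\le N_{\max}(n,m)\le2^{n+2}\binom mL\le4\Big(\frac{11m}{L}\Big)^{L}.$$

*Proof.* (a) We use the data constructed above. By (10) and $T(t)=t$ on $[0,1]$, the hypothesis of Lemma 5 holds for $\ell=1$ with $\eta=A^{C_0}\varepsilon$, after enlarging $C_0$ if necessary. Take $C_1\ge2C_0+1$. By induction, Lemma 5 applies for $\ell=1,\dots,L$ with

$$\eta=A^{(2\ell-1)C_0}\varepsilon,\qquad\gamma=\gamma_\ell:=A^{2\ell C_0}\varepsilon\le A^{-L}\le\tfrac14.$$

Each interval $W_{L,\nu}(\gamma_L)$ has length at least $1/(4q\omega_L)\ge1/A$. For $C_1$ large enough, (11) shows that $\Lambda_L$ has positive integral over it. So it contains a time $t_\nu$ at which a point of group $L$ is active and for which $\varepsilon t_\nu$ is not a break point.

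By Lemma 5(a), the active points of group $L$ at $t_\nu$ and at $t_{\nu+1}$ have opposite parities. Hence a break point lies between $\varepsilon t_\nu$ and $\varepsilon t_{\nu+1}$. This gives $q\omega_L=\frac12(2q)^L$ different break points in $(0,\varepsilon)$.

The first $\frac12(2q)^L$ steps thus end at finite values of $s$, that is, they have $\tau_k<1$. They are therefore also steps of the uncapped algorithm. Finally, $\log(1/\theta)=O(L^2\log A)=O(n^3\log m)$. So distinct rational points of the stated size can be chosen within distance $\theta$ of the reference points.

(b) By Lemma 3, the sets $S^k$ are $N$ different sets of the form $I_0(x)$. Lemma 2 gives $N\le2^{n+2}\binom mL$. For the last inequality use $2^n\le4^L$, $\binom mL\le(em/L)^L$ and $4e<11$.

For the lower bound note that $(K/L)^L\le e$. If $m\le3K$, the claimed bound is less than $1$, and any data whose centroid is not optimal suffice. Otherwise let $q\ge1$ be maximal with $(2q+1)K+1\le m$. Then $m\le(2q+3)K\le6qK$, and (a) gives

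$$N_{\max}(n,m)\ge\frac12\Big(\frac m{3K}\Big)^L\ge\frac1{2e}\Big(\frac m{3L}\Big)^L\ge\frac16\Big(\frac m{3L}\Big)^L.\qquad\square$$

**Remark 2.** For $n=3$, part (a) gives $2q^2$ steps with $4q+3$ points. For $q=1$ it gives $2^{\lceil n/2\rceil-1}$ steps with $3\lfloor n/2\rfloor+4$ points, so the method is not polynomial in the length of its input. Since the sets of data are open, an assumption of general position does not improve these bounds.

## 5. Random examples

In this section $p^1,\dots,p^m$, $m\ge4$, are independent with a common density $\psi$ that satisfies the following assumption.

**(R)** *The density $\psi$ is bounded, vanishes outside a ball, and is bounded below by a positive constant on some spherical shell whose outer boundary is the boundary of this ball.*

This covers the examples RANDOM and CIRCLE of [9] if direction and distance from the center are drawn independently and uniformly. After a similarity transformation the ball is $B_1(0)$. The letter $C$ denotes constants that depend only on $n$ and $\psi$ and may change from line to line.

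The path stays in the convex hull of the data. Write $x=-ru$ with $0\le r\le1$ and $|u|=1$. Then

$$(1+r)^2-|p-x|^2=r|p-u|^2+(1+r)(1-|p|^2), \tag{13}$$

and the active points minimize (13) among the data. For $a>0$ and $0<r\le1$ define

$$D(u,a,r):=\{p\in B_1(0):|p-u|\le a,\ 1-|p|^2\le ra^2\}.$$

These sets play the role of the caps in the theory of random polytopes (compare [2]). They have angular width of order $a$ and depth of order $ra^2$, as long as $a\le1$. Polar coordinates and (R) give

$$\mathbb P\big(p^1\in D(u,a,r)\big)\le Cra^{n+1}\quad(a>0),\qquad\mathbb P\big(p^1\in D(u,a,r)\big)\ge ra^{n+1}/C\quad(a\le1). \tag{14}$$

On $D(u,a,r)$ the expression (13) is at most $3ra^2$. Consequently:

$$\text{if }D(u,a,r)\text{ contains a data point, all points active at }-ru\text{ lie in }D(u,2a,r). \tag{15}$$

The initial direction $u^0:=-x^0/|x^0|$ depends on the data. To remove this dependence we split the data into two *halves* of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ points.

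**Lemma 6.** *Conditionally on either half, $x^0$ has a density bounded by $Cm^{n/2}$. Further, let $E(u)$, $|u|=1$, be a measurable family of events depending only on one fixed half, with $\mathbb P(E(u))\le\eta$ for all $u$. Then $\mathbb P(E(u^0))\le C\eta^{2/(n+2)}$.*

*Proof.* The characteristic function $\phi$ of $\psi$ is square integrable. It satisfies $|\phi(\xi)|\le\exp(-|\xi|^2/C)$ for $|\xi|\le1$, and $\sup_{|\xi|\ge1}|\phi(\xi)|<1$. Hence $\int|\phi|^k\le Ck^{-n/2}$ for $k\ge2$. By Fourier inversion the sum of the other half has density at most $Cm^{-n/2}$. Division of this sum by $m$ gives the first claim.

Let $\mu:=\mathbb Ep^1$. Chebyshev's inequality and the first claim yield, for $z>0$,

$$\mathbb P(E(u^0))\le z^{-2}+Cm^{n/2}\int_{|x-\mu|\le z/\sqrt m}\mathbb P\big(E(-x/|x|)\big)\,dx\le z^{-2}+Cz^n\eta.$$

Choose $z=\eta^{-1/(n+2)}$. □

For $1/m<R\le1$ let $P_R$ be the set of data points that are active at some $x(s)$ with $R\le|x(s)|\le2R$. For $R=1/m$ we use the condition $|x(s)|\le2R$ instead. Put $\kappa:=8n+10$. The next lemma shows that the path stays close to the ray through $x^0$.

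**Lemma 7.** *Let $1/m\le R\le1$, $b\ge1$ and $a:=b\,(mR)^{-1/(n+1)}$. With probability at least $1-C\exp(-b^2/C)$ the following two statements hold:*

*(a) $P_R\subset D(u^0,\kappa a,R)$;*

*(b) if $a\le\frac14$ and $|x^0|\ge R$, then $|x(s)|$ decreases strictly until it attains the value $R$ at a finite $s$.*

*Proof.* First let $a>\frac14$, which includes the case $R=1/m$. We have $mRa^2\ge b^2$. By (R), some data point satisfies $1-|p|^2\le Ra^2$, except with probability at most $\exp(-b^2/C)$. For $r\le2R$ the value of (13) at this point is at most $8R+2Ra^2\le R(\kappa a)^2$. So every point of $P_R$ satisfies $1-|p|^2\le R(\kappa a)^2$. Since $\kappa a\ge2$, (a) follows.

Now let $a\le\frac14$ and $\beta:=1/(2n+2)$. For a unit vector $u^*$ let $G(u^*)$ be the event that each of the following sets contains a point of the first half:

- (i) $D(u,\frac14,R)$, for all unit vectors $u$;
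- (ii) $D(u,a(R/r)^\beta,r)$, for all $r\in[R,1]$ and all unit vectors $u$ with $|u-u^*|\le\kappa a$.

For (i) it suffices to hit $D(u',\frac18,R)$ for all $u'$ in a $\frac18$-net of the sphere. By (14) this fails with probability at most $C\exp(-mR/C)$, and $mR\ge b^2$.

For (ii) consider $2^iR\le r\le2^{i+1}R$, $i\ge0$, and put $a_i:=\frac12a\,2^{-(i+1)\beta}$. The set in (ii) contains $D(u',a_i,2^iR)$ whenever $|u-u'|\le a_i$. So it suffices to hit these sets for $u'$ in an $a_i$-net of the admissible directions. Such a net needs at most $C2^i$ elements, and by (14) each of the sets has probability at least $2^{i/2}b^{n+1}/(Cm)$. Hence (ii) fails with probability at most

$$\sum_{i\ge0}C2^i\exp\big(-2^{i/2}b^{n+1}/C\big)\le C\exp(-b^2/C).$$

By Lemma 6, $G(u^0)$ also holds with probability at least $1-C\exp(-b^2/C)$. We assume this event.

Write $x(s)=-r(s)u(s)$. The radial and the tangential part of (4) give

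$$(1+s)\,r'=-\langle c_s,u\rangle-r,\qquad(1+s)\,r\,|u'|\le|c_s-u|, \tag{16}$$

with one-sided derivatives at break points. Whenever $r\ge R$, (i), (15) and (5) give $|c_s-u|\le\frac12$, and so $(1+s)r'\le-\frac12$. This proves (b). It also shows that $\{s:r(s)\ge R\}$ is empty or an interval beginning at $0$.

On this interval, as long as $|u-u^0|\le\kappa a$, (ii) and (15) show that all active points lie in $D(u,2a(R/r)^\beta,r)$. By (16),

$$|u'|\le4a\,(R/r)^\beta\,\frac{|r'|}r,\qquad\text{hence}\qquad|u-u^0|\le4a\int_R^\infty(R/r)^\beta\,\frac{dr}r=(8n+8)a.$$

The last bound is smaller than $\kappa a$. By continuity it therefore holds on the whole interval. A point that is active while $R\le r\le2R$ thus satisfies $|p-u^0|\le(8n+10)a$ and $1-|p|^2\le8Ra^2$. This proves (a). □

**Theorem 2.** *Let $n\ge2$ and let the data be independent with a density $\psi$ satisfying (R). There is a constant $C=C(n,\psi)$ such that, for all sufficiently large $m$, the number $N$ of steps of Algorithm 1 satisfies*

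$$C^{-1}\log m\le\mathbb E\,N\le C\log m.$$

*Proof.* We begin with the upper bound. Let $R$, $b$, $a$ be as in Lemma 7. For fixed $u$, the number $X$ of points of one half in $D(u,\kappa a,R)$ is binomial. By (14) its mean is at most $C'b^{n+1}$, with a constant $C'\ge1$. From $\mathbb E\,e^X\le\exp((e-1)\mathbb EX)$ we get

$$\mathbb P(X>3C'b^{n+1})\le\exp(-b^2).$$

We apply Lemma 6 to both halves and combine the result with Lemma 7(a). This yields

$$\mathbb P\big(\operatorname{card}P_R>6C'b^{n+1}\big)\le C\exp(-b^2/C)\qquad\text{for all }b\ge1.$$

Hence $\mathbb E(\operatorname{card}P_R)^L\le C$, uniformly in $m$ and $R$.

The points indexed by a set $S^k$ all belong to one of the sets $P_R$ with $R=2^i/m$, $0\le i\le\log_2m$. By Lemmas 2 and 3,

$$N\le2^{n+2}\sum_{0\le i\le\log_2m}(\operatorname{card}P_{2^i/m})^L.$$

Taking expectations gives $\mathbb EN\le C\log m$.

Now we turn to the lower bound. Fix $b$ so large that the exceptional probability in Lemma 7 is at most $\frac18$. Let $H>1$ be a constant to be chosen, and consider radii

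$$m^{-5/6}\le R':=R/H<R\le m^{-2/3}.$$

For large $m$ the corresponding values $a$ and $a'=aH^{1/(n+1)}$ are at most $\frac14$. Also $\mathbb P(|x^0|\le R)\le Cm^{n/2}R^n\le\frac18$ by Lemma 6. For every unit vector $u$,

$$D(u,\kappa a,R)\cap D(u,\kappa a',R')\subset D\big(u,\kappa a,RH^{-(n-1)/(n+1)}\big).$$

By (14), for fixed $u$ this intersection contains a data point with probability at most $Cb^{n+1}H^{-(n-1)/(n+1)}$. We apply Lemma 6 to both halves and fix $H$ so large that for $u=u^0$ this probability is at most $\frac18$.

With probability at least $\frac12$, therefore, $|x^0|>R$, the conclusions of Lemma 7 hold for $R$ and $R'$, and $P_R\cap P_{R'}=\emptyset$. In this event $|x(s)|$ decreases strictly through $R$ and $R'$, and the two corresponding points of the path have disjoint active sets. By Lemma 3 they do not lie on the same step. So some iterate $x^k$, $k\ge1$, satisfies $R'<|x^k|<R$.

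The range $[m^{-5/6},m^{-2/3}]$ contains $\lfloor\log m/(6\log H)\rfloor$ disjoint intervals of the form $(R/H,R)$. Summing over them gives $\mathbb EN\ge\frac12\lfloor\log m/(6\log H)\rfloor$. □

**Remark 3.** Under (R), almost surely no $n+2$ data points lie on a sphere, so at most $n+1$ points are active at a time. For fixed $n$ a step then costs $O(m)$ arithmetic operations, and the expected total cost is $O(m\log m)$.

## 6. Conclusions

With the cap on the step size, the finite termination property of [9] is replaced by the estimate (1), whose two sides differ by a factor that depends only on the dimension. The worst case is linear in $m$ for planar data, quadratic for spatial data, and exponential when the dimension grows. For random data of type (R), a logarithmic number of steps is both sufficient and necessary on average.

The lower bounds concern this descent method and not the problem itself. The worst-case data involve very different length scales, and the theorems refer to exact arithmetic. Points lying exactly on a sphere, as in the examples IDEAL of [9], do not satisfy (R). Their expected number of steps is not determined here.
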